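# Variational inclusions with a general $H$-monotone operator in arbitrary Banach spaces: the critical and the monotone case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inclusion $0\in A(u)+M(g(u))$, where $A$, $g$ and $H$ are Lipschitz continuous, $g$ is strongly accretive, $H$ is monotone, and $M$ is general $H$-monotone and strongly monotone. Xia and Huang solved it in 2-uniformly smooth spaces under a smallness condition on the constants. We work in an arbitrary real Banach space and replace that condition by the monotonicity of $A+M\circ g$ relative to $g$. We prove that the inclusion is then solvable as soon as it has a bounded sequence of approximate solutions, and in particular when $M$ has bounded domain. An explicit algorithm, with any fixed proximal parameter, converges strongly whenever a solution exists. The monotonicity assumption holds if $\alpha\le\beta k$, where $\alpha$, $\beta$, $k$ are the Lipschitz, strong monotonicity and strong accretivity constants of $A$, $M$, $g$. In that range, which cannot be enlarged, a one-step iteration suffices.

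*Keywords:* General $H$-monotone operator; Proximal mapping; Strong convergence; Nonreflexive Banach space; Weak compactness

## 1. Introduction

Variational inclusions give a common form to variational inequalities, optimality conditions and equilibrium problems. Two basic questions are whether a solution exists and whether an explicit iteration reaches it in norm. Outside Hilbert spaces, the answers usually depend on a contraction estimate or on the geometry of the space.

Extending work of Fang and Huang [1], Xia and Huang [2] introduced general $H$-monotone operators from a Banach space $B$ to its dual and studied $0\in A(u)+M(g(u))$. In their main result [2, Theorem 3.4], $g$ is $k$-strongly accretive and $\delta$-Lipschitz, $H$ is strictly monotone and $s$-Lipschitz, $M$ is general $H$-monotone and $\beta$-strongly monotone, and $A$ is $\alpha$-Lipschitz. They proved that a proximal iteration with parameter $\lambda$ converges to the unique solution if the modulus of smoothness satisfies $\rho_B(t)\le Ct^2$ and

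$$\sqrt{1-2k+64C\delta^2}+\frac{s\delta+\lambda\alpha}{\lambda\beta}<1. \tag{1.1}$$

This condition forces $\alpha<\beta k$. Later papers carried the underlying Lipschitz estimates over to wider classes of operators; see, for example, [3–5].

A second line of work relies on monotonicity. Shehu [6] treated the sum of a maximal monotone operator and a Lipschitz monotone mapping. Huang, Peng and Tang [7] obtained linear convergence when the two monotonicity moduli have a positive sum. Both results require a 2-uniformly convex and uniformly smooth space. Operators that are monotone relative to a second mapping have been studied in Hilbert spaces; see [8,9].

In the critical case $\alpha=\beta k$, the inclusion is a fixed point problem for a nonexpansive mapping. Strong convergence results for such problems, such as those in [10,11], need smoothness of the norm. Existence on closed bounded convex sets has recently been announced for all reflexive spaces [12], but it fails in $L^1$, even on weakly compact convex sets [13].

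In this paper we show that the inclusion of [2] needs no assumption on the Banach space, even when it is only monotone. We keep the hypotheses of [2] on the individual mappings, including the strong monotonicity of $M$, except that $H$ need not be strictly monotone. In place of (1.1) we assume that $A+M\circ g$ is monotone relative to $g$. This allows large $\alpha$, every $\lambda>0$, and nonunique solutions. Theorem 3.5 gives a criterion for solvability and an algorithm that converges strongly exactly when a solution exists. Theorem 3.6 gives a one-step algorithm with the same property for $\alpha\le\beta k$. The main new step is Theorem 3.3: bounded sequences of approximate solutions have weakly convergent subsequences, although $B$ need not be reflexive.

## 2. Preliminaries

Throughout, $B\ne\{0\}$ is a real Banach space with dual $B^*$ and pairing $\langle\cdot,\cdot\rangle$. Given $A:B\to B^*$, $g:B\to B$ and $M:B\to2^{B^*}$, we seek $u\in B$ with

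$$0\in A(u)+M(g(u)). \tag{2.1}$$

For a Hilbert space and $g=I$, this is the problem of [1]. When $M$ is a subdifferential, it is a mixed variational inequality.

**Definition 2.1.** Let $P:B\to2^{B^*}$, $F:B\to B$ and $b,\mu>0$.

(i) $P$ is *$b$-strongly monotone* if $\langle p-p',x-x'\rangle\ge b\|x-x'\|^2$ whenever $p\in Px$ and $p'\in Px'$. It is *monotone* if this holds with $0$ in place of $b$.

(ii) $F$ is *$\mu$-strongly accretive* if for all $x,x'$ there is $j\in J(x-x')$ with $\langle j,Fx-Fx'\rangle\ge\mu\|x-x'\|^2$, where $J$ is the normalized duality mapping.

**Definition 2.2** ([2]). Let $H:B\to B^*$. A monotone operator $M$ is *general $H$-monotone* if $H+\lambda M$ is surjective for each $\lambda>0$.

We use the following conditions, in which $k,\beta>0$.

**(C1)** $g$ is $k$-strongly accretive and $\delta$-Lipschitz, $H$ is monotone and $s$-Lipschitz, $M$ is general $H$-monotone and $\beta$-strongly monotone, and $A$ is $\alpha$-Lipschitz.

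**(C2)** For all $u,u'\in B$, $m\in M(g(u))$ and $m'\in M(g(u'))$,
$$\langle A(u)+m-A(u')-m',\,g(u)-g(u')\rangle\ge0.$$

The inverse of a surjective $b$-strongly monotone operator is single-valued and $1/b$-Lipschitz, because $b\|x-x'\|\le\|p-p'\|$. Under (C1), the proximal mapping $R_\lambda=(H+\lambda M)^{-1}:B^*\to B$ is therefore $1/(\lambda\beta)$-Lipschitz.

**Remark 2.1.** (1) If (C1) holds and $\alpha\le\beta k$, then (C2) holds. Indeed, $k\|u-u'\|\le\|g(u)-g(u')\|$, so the pairing in (C2) is at least $(\beta-\alpha/k)\|g(u)-g(u')\|^2$.

(2) The hypotheses of [2, Theorem 3.4] imply (C1) and $\alpha<\beta k$. Since $\rho_B(2)\ge1$, we have $C\ge1/4$. As $\delta\ge k$, the square root in (1.1) is at least $1-k$, and hence $\alpha/\beta<k$.

(3) If $g=I$ and $A$, $M$ are monotone, then (C2) holds for every $\alpha$. In a Hilbert space, any monotone sum of a Lipschitz mapping $A_0$ and a maximal monotone operator $M_0$ is covered: take $g=H=I$, $A=A_0-I$ and $M=M_0+I$.

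(4) For a nonreflexive example, let $B=L^1[0,1]$ and $H=0$. Put $M(v)=\log v+\mathbb R$ when $v$ is a probability density with $\log v\in L^\infty$, and $M(v)=\emptyset$ otherwise. This operator has bounded domain and is $1$-strongly monotone by Pinsker's inequality. It is surjective, with $M^{-1}(f)=e^f/\int e^f$.

The next three facts are known, and we include short proofs. For the first, see [14,15].

**Proposition 2.1.** *Let $F:B\to B$ be $\mu$-strongly accretive and $L$-Lipschitz. Then $F$ is bijective and $F^{-1}$ is $1/\mu$-Lipschitz. If $Fz=0$ and $t>0$, then*

$$\|x-tFx-z\|\le\frac{1+t^2L^2}{1+t\mu}\|x-z\|,\qquad x\in B. \tag{2.2}$$

**Proof.** Accretivity gives $\|Fx-Fy\|\ge\mu\|x-y\|$. Likewise, $F_\tau=(1-\tau)I+\tau F$ satisfies $\|F_\tau x-F_\tau y\|\ge\min\{1,\mu\}\|x-y\|$ for $0\le\tau\le1$. The difference $F_{\tau'}-F_\tau$ is $|\tau'-\tau|(1+L)$-Lipschitz. The contraction principle therefore carries surjectivity from $\tau=0$ to $\tau=1$ in finitely many steps. Finally, for $x'=x-tFx$,
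$$(1+t\mu)\|x'-z\|\le\|x'-z+tFx'\|=\|x-z+t(Fx'-Fx)\|\le(1+t^2L^2)\|x-z\|.\qquad\square$$

**Proposition 2.2.** *Let $S:B^*\to B$ be norm continuous, with $\langle f-f',Sf-Sf'\rangle\ge0$ for all $f,f'$. For each $\rho>0$ there is $f$ with $\|f\|\le\rho$ and $\langle f,Sf\rangle\le-\rho\|Sf\|$.*

**Proof.** Let $U$ be the closed ball of radius $\rho$ in $B^*$. For $f'\in U$, the set $\{f\in U:\langle f'-f,Sf'\rangle\ge0\}$ is weak\* compact.

A variational inequality for a continuous mapping on a nonempty finite-dimensional compact convex set has a solution [16]. Thus the convex hull of any $f_1,\dots,f_n\in U$ contains an $f$ with $\langle f_i-f,Sf\rangle\ge0$ for all $i$. By monotonicity, $\langle f_i-f,Sf_i\rangle\ge0$. Hence all the sets above have a common point $f$.

Replacing $f'$ by $f+\tau(f'-f)$ and letting $\tau\downarrow0$ gives $\langle f'-f,Sf\rangle\ge0$ for all $f'\in U$. Now take the infimum over $f'$. □

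**Proposition 2.3** (James [17]). *A bounded sequence in $B$ with no weakly convergent subsequence has a subsequence $\{y_n\}$ such that, for some $\theta>0$ and all $m$,*

$$\operatorname{dist}\big(\operatorname{conv}\{y_n:n\le m\},\operatorname{conv}\{y_n:n>m\}\big)\ge\theta. \tag{2.3}$$

**Proof.** By the Eberlein–Šmulian theorem, the range of the sequence is not relatively weakly compact. Grothendieck's criterion [18] then gives points $y_j$ of the range and functionals with $\|f_i\|\le1$ such that
$$p=\lim_i\lim_j\langle f_i,y_j\rangle,\qquad q=\lim_j\lim_i\langle f_i,y_j\rangle$$
exist and differ. No point occurs infinitely often among the $y_j$, since otherwise $p=q$. So we may assume that they form a subsequence.

Put $\theta=|p-q|/2$. Selecting functionals and points alternately, we arrange that $\langle f_i,y_j\rangle$ is within $\theta/2$ of $p$ for $i\le j$, and within $\theta/2$ of $q$ for $i>j$. Applying $f_{m+1}$ proves (2.3). □

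## 3. Main results

We begin by isolating the structure of problem (2.1) in the variable $g(u)$.

**Definition 3.1.** Let $P:B\to2^{B^*}$ and $K:B\to B^*$. The pair $(P,K)$ is *admissible*, with constants $b>0$ and $\ell\ge0$, if $P$ is surjective and $b$-strongly monotone, $K$ is $\ell$-Lipschitz, and $N=P-K$ is monotone. For such a pair we write
$$N_\varepsilon=P-(1-\varepsilon)K\quad(0<\varepsilon\le1),\qquad c=\frac{b}{2(b+\ell)}.$$

The zeros of $N$ are the fixed points of the continuous mapping $P^{-1}K$. Note that $c\le1/2$ and $c\ell/b\le1/2$.

**Remark 3.1.** Assume (C1) and (C2). By Proposition 2.1, $g^{-1}$ exists and is $1/k$-Lipschitz. We obtain two admissible pairs. For both, $u$ solves (2.1) if and only if $0\in N(g(u))$.

(1) For any $\lambda>0$, take $P=H+\lambda M$ and $K=H-\lambda A\circ g^{-1}$, with $b=\lambda\beta$ and $\ell=s+\lambda\alpha/k$.

(2) Take $P=M$ and $K=-A\circ g^{-1}$, with $b=\beta$ and $\ell=\alpha/k$. To see that $M$ is surjective, fix $f\in B^*$ and $\lambda>s/\beta$. The mapping $v\mapsto R_\lambda(Hv+\lambda f)$ is a contraction, and its fixed point satisfies $f\in Mv$.

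In Theorems 3.1–3.4, $(P,K)$ is an admissible pair. We first construct a regularization path of Browder–Tikhonov type (cf. [19]).

**Theorem 3.1.** *For $0<\varepsilon\le1$, the operator $N_\varepsilon$ is surjective and $\varepsilon b$-strongly monotone. The points $x_\varepsilon=N_\varepsilon^{-1}(0)$ satisfy*

$$(1-\varepsilon)Kx_\varepsilon\in Px_\varepsilon,\qquad-\varepsilon Kx_\varepsilon\in Nx_\varepsilon, \tag{3.1}$$

$$\|x_\varepsilon-y\|\le\frac{\|r+\varepsilon Ky\|}{\varepsilon b}\qquad\text{whenever }r\in Ny. \tag{3.2}$$

**Proof.** For $p\in Px$ we have $p-(1-\varepsilon)Kx=\varepsilon p+(1-\varepsilon)(p-Kx)$. This proves strong monotonicity.

Suppose that $N_\varepsilon$ is surjective and $(1-c)\varepsilon\le\varepsilon'\le\varepsilon$. Then $f\in N_{\varepsilon'}x$ is equivalent to
$$x=N_\varepsilon^{-1}\big(f+(\varepsilon-\varepsilon')Kx\big).$$
The right side is $1/2$-Lipschitz in $x$, so $N_{\varepsilon'}$ is surjective. Starting from $N_1=P$, we reach every $\varepsilon$ in finitely many steps.

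Relation (3.1) restates $0\in N_\varepsilon x_\varepsilon$, and (3.2) follows from $r+\varepsilon Ky\in N_\varepsilon y$. □

Next we show that convex combinations of approximate zeros are approximate fixed points of $P^{-1}K$. This is an estimate of Brøndsted–Rockafellar type; compare [20].

**Theorem 3.2.** *For each bounded set $Y\subset B$ there is a constant $C_Y$ with the following property. Let $0<\eta\le1/8$, and let $x$ be a convex combination of points $y_i\in Y$ for which there are $r_i\in Ny_i$ with $\|r_i\|\le\eta$. Then*
$$\|x-P^{-1}Kx\|\le C_Y\sqrt\eta.$$

**Proof.** Let $D\ge1$ bound both the diameter of $Y$ and $\|K(\cdot)\|$ on $\operatorname{conv}Y$. Put $\varepsilon=\eta/D$ and $\rho=\sqrt{2\eta}\le1/2$. Then $e_i=r_i+\varepsilon Ky_i$ belongs to $N_\varepsilon y_i$, and $\|e_i\|\le\rho^2$.

Apply Proposition 2.2 to $f\mapsto N_\varepsilon^{-1}f-x$. We obtain $z\in B$ and $f\in N_\varepsilon z$ such that
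$$\|f\|\le\rho,\qquad\langle f,z-x\rangle\le-\rho\|z-x\|.$$
By the monotonicity of $N_\varepsilon$,
$$\langle f,z-y_i\rangle\ge\langle e_i,z-y_i\rangle\ge-\rho^2(\|z-x\|+D).$$
Averaging with the weights that define $x$ gives $\|z-x\|\le\rho(\|z-x\|+D)$. Thus $\|z-x\|\le2\rho D$.

Since $z=P^{-1}(f+(1-\varepsilon)Kz)$, we also have
$$\|z-P^{-1}Kx\|\le\frac1b\|f+(1-\varepsilon)(Kz-Kx)-\varepsilon Kx\|\le\frac{\rho+2\ell\rho D+\eta}{b}.$$
Adding the two bounds proves the assertion. □

The following theorem takes the place of reflexivity. Its proof applies two classical devices, differentiation of Lipschitz mappings and the dyadic tree argument (see [21]), to convex hulls of approximate zeros.

**Theorem 3.3.** *Every bounded sequence $\{y_n\}$ with $\operatorname{dist}(0,Ny_n)\to0$ has a weakly convergent subsequence.*

**Proof.** Suppose not. After passing to a subsequence, we may assume (2.3). Let $D$ be the diameter of $\{y_n\}$. Fix a positive integer $\nu$ with

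$$\nu b\theta^2/4>\ell D^2, \tag{3.3}$$

and put $d=2^\nu$. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^d$, and let $E=\{h\in\mathbb R^d:\sum_ih_i=0\}$.

*Step 1: a finite-dimensional limit.* For $a\in\mathbb R^d$ define
$$L_ma=\sum_{i=1}^da_iy_{m+i},\qquad K_m(a)=\big(\langle K(L_ma),y_{m+i}\rangle\big)_{i=1}^d.$$
The seminorms $a\mapsto\|L_ma\|$ and the mappings $K_m$ are uniformly Lipschitz and uniformly bounded at $0$. By the Arzelà–Ascoli theorem, along a subsequence they converge locally uniformly to a seminorm $|\cdot|$ and a Lipschitz mapping $K_\infty$.

Let $a,a'\in\Delta$. Write $x=L_ma$, $x'=L_ma'$, $z=P^{-1}Kx$ and $z'=P^{-1}Kx'$. Then
$$b\|z-z'\|^2\le\langle Kx-Kx',z-z'\rangle,\qquad\langle Kx-Kx',x-x'\rangle\le\ell\|x-x'\|^2.$$
All these vectors remain bounded. By Theorem 3.2, $\|x-z\|$ and $\|x'-z'\|$ tend to $0$ as $m\to\infty$. Since
$$\langle Kx-Kx',x-x'\rangle=(K_m(a)-K_m(a'))\cdot(a-a'),$$
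passing to the limit gives

$$b|a-a'|^2\le(K_\infty(a)-K_\infty(a'))\cdot(a-a')\le\ell|a-a'|^2. \tag{3.4}$$

*Step 2: a quadratic form.* By Rademacher's theorem, the restriction of $K_\infty$ to $\Delta$ is differentiable at some point of the relative interior. Let $G:E\to\mathbb R^d$ be its derivative there. By (3.4), the quadratic form $Q(h)=Gh\cdot h$ satisfies

$$b|h|^2\le Q(h)\le\ell|h|^2,\qquad h\in E. \tag{3.5}$$

*Step 3: the contradiction.* For a dyadic block $W\subset\{1,\dots,d\}$, let $a_W$ be the uniform probability vector on $W$. Put $\bar a=a_{\{1,\dots,d\}}$. If $W'$ and $W''$ are the two halves of $W$, then $a_W=(a_{W'}+a_{W''})/2$, and (2.3) gives $|a_{W'}-a_{W''}|\ge\theta$. The parallelogram identity and (3.5) yield
$$\frac{Q(a_{W'}-\bar a)+Q(a_{W''}-\bar a)}2=Q(a_W-\bar a)+\frac{Q(a_{W'}-a_{W''})}4\ge Q(a_W-\bar a)+\frac{b\theta^2}4.$$
Start from the whole block and pass $\nu$ times to the half with the larger value. We reach a block $W$ with $Q(a_W-\bar a)\ge\nu b\theta^2/4$. But $|a_W-\bar a|\le D$, so $Q(a_W-\bar a)\le\ell D^2$. This contradicts (3.3). □

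**Theorem 3.4.** *The following statements are equivalent:*

(a) *$N$ has a zero;*

(b) *there is a bounded sequence $\{y_n\}$ with $\operatorname{dist}(0,Ny_n)\to0$;*

(c) *$\liminf_{\varepsilon\downarrow0}\|x_\varepsilon\|<\infty$;*

(d) *$x_\varepsilon$ converges strongly as $\varepsilon\downarrow0$.*

*The set $Z=N^{-1}(0)$ is closed and convex. The limit in* (d) *is the unique $x^*\in Z$ such that*

$$\langle Kx^*,y-x^*\rangle\ge0\qquad\text{for all }y\in Z. \tag{3.6}$$

**Proof.** The set $Z$ is closed because $P^{-1}K$ is continuous. It is convex by Theorem 3.2, applied to two zeros with $\eta\downarrow0$.

The implications (a)⇒(b) and (d)⇒(c) are immediate, and (c)⇒(b) follows from (3.1). Assume (b). Taking $y=y_n$ in (3.2) and letting $n\to\infty$ gives
$$\|x_\varepsilon\|\le\sup_n\big(\|y_n\|+\|Ky_n\|/b\big),$$
so the whole path is bounded.

Let $\varepsilon_n\to0$, and write $x_n=x_{\varepsilon_n}$ and $p_n=(1-\varepsilon_n)Kx_n\in Px_n$. By (3.1) and Theorem 3.3, we may pass to a subsequence such that $x_n$ converges weakly to some $x$. The monotonicity of $N$ gives
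$$\langle\varepsilon_mKx_m-\varepsilon_nKx_n,\,x_m-x_n\rangle\le0.$$
Letting $n\to\infty$, we obtain $\langle p_m,x_m-x\rangle\le0$ for every $m$. Consequently,
$$b\|x_m-x_n\|^2\le\langle p_m-p_n,x_m-x_n\rangle\le-\langle p_m,x_n-x\rangle-\langle p_n,x_m-x\rangle.$$
Let $p$ be a weak\* cluster point of the bounded sequence $\{p_n\}$. For fixed $m$, let $n\to\infty$ along a subsequence on which $\langle p_n,x_m-x\rangle\to\langle p,x_m-x\rangle$. The weak lower semicontinuity of the norm gives
$$b\|x_m-x\|^2\le-\langle p,x_m-x\rangle.$$
The right side tends to $0$, so $x_m\to x$ strongly.

Passing to the limit in $x_m=P^{-1}((1-\varepsilon_m)Kx_m)$ shows that $x\in Z$. For $y\in Z$, monotonicity and (3.1) give $\langle Kx_m,y-x_m\rangle\ge0$. Hence $x$ satisfies (3.6).

If $x'\in Z$ also satisfies (3.6), then $Kx\in Px$ and $Kx'\in Px'$ imply
$$b\|x-x'\|^2\le\langle Kx-Kx',x-x'\rangle\le0.$$
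Thus the limit does not depend on the sequence $\{\varepsilon_n\}$. This proves (a) and (d). □

We now follow the path using only evaluations of $A$, $g$, $H$ and $R_\lambda$. The idea of nesting contractions along a continuation path is known for equations of the second kind; see Gaponenko [22].

**Algorithm 3.1.** Fix any $\lambda>0$, and let $b,\ell,c$ be the constants of the pair in Remark 3.1(1). Put
$$\varepsilon_j=(1-c)^j,\qquad c_j=c\,\varepsilon_{j-1},\qquad t=\frac{k}{2\delta^2}.$$
Choose $w_0\in B$. For $n=1,2,\dots$, carry out the following stage.

*Step 1.* Keep $w_0,\dots,w_{n-1}$ and set $w_n=w_0$. Set $\tau_n=\varepsilon_n^2$ and $\tau_{j-1}=c_j\tau_j/5$ for $j=n,\dots,1$.

*Step 2.* Compute
$$v=R_\lambda\Big[\sum_{i=1}^nc_i\big(H(g(w_i))-\lambda A(w_i)\big)\Big].$$
If $\|g(w_j)-v\|\le\tau_j$ for all $0\le j\le n$, put $u_n=w_0$ and end the stage.

*Step 3.* Otherwise, let $j$ be the least index with $\|g(w_j)-v\|>\tau_j$. If $j=0$, replace $w_0$ by $w_0-t(g(w_0)-v)$. If $j\ge1$, replace $w_j$ by $w_0$. Return to Step 2.

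Our main result is the following.

**Theorem 3.5.** *Let $B$ be any real Banach space, assume* (C1) *and* (C2)*, and let $\lambda>0$.*

(i) *Problem (2.1) is solvable if and only if there is a bounded sequence $\{z_n\}$ with $\operatorname{dist}(0,A(z_n)+M(g(z_n)))\to0$. It is solvable whenever $M$ has bounded domain. The image under $g$ of the solution set is closed and convex.*

(ii) *Every stage of Algorithm 3.1 ends after finitely many steps.*

(iii) *If (2.1) is solvable, then $\{u_n\}$ converges strongly to the unique solution $u^*$ that satisfies*
$$\langle H(g(u^*))-\lambda A(u^*),\,g(u)-g(u^*)\rangle\ge0\quad\text{for all solutions }u.$$
*If (2.1) has no solution, then $\|u_n\|\to\infty$.*

**Proof.** Use the pair of Remark 3.1(1), so that $N(g(u))=\lambda(A(u)+M(g(u)))$.

(i) This follows from Theorem 3.4, since $g$ and $g^{-1}$ are Lipschitz and every $x_\varepsilon$ lies in the domain of $M$.

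(ii) Fix a stage $n$ and write $y_i=g(w_i)$. In Step 2 we have $\sum_{i=1}^nc_iKy_i\in Pv$. Since $\sum_{i=1}^{j-1}c_i=1-\varepsilon_{j-1}$, it follows that

$$\sum_{i=j}^nc_iKy_i+\sum_{i=1}^{j-1}c_i(Ky_i-Kv)\in N_{\varepsilon_{j-1}}v,\qquad1\le j\le n+1. \tag{3.7}$$

Suppose that the stage does not end, and let $j$ be the largest index selected infinitely often in Step 3. From some time on, $w_{j+1},\dots,w_n$ do not change.

If $j=0$, then $v$ is eventually constant. Apply (2.2) to $F=g(\cdot)-v$. The factor is less than $1$ because $t<k/\delta^2$. Hence $g(w_0)\to v$, so the index $0$ cannot be selected infinitely often.

Let $j\ge1$. With $w_{j+1},\dots,w_n$ at their final values, define
$$\Phi(y)=N_{\varepsilon_{j-1}}^{-1}\Big(c_jKy+\sum_{i=j+1}^nc_iKy_i\Big).$$
Its Lipschitz constant is at most $c_j\ell/(\varepsilon_{j-1}b)\le1/2$. Let $\bar y$ be its fixed point.

Whenever $j$ is selected, $\|y_i-v\|\le\tau_i\le\tau_{j-1}$ for $0\le i<j$. At all sufficiently late selections, (3.7) therefore gives
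$$\|v-\Phi(y_j)\|\le\frac{\ell\tau_{j-1}}{\varepsilon_{j-1}b}\le\frac{\tau_{j-1}}{2c_j}=\frac{\tau_j}{10}.$$
The new value of $y_j$ is $y_0$, and $\|y_0-v\|\le\tau_{j-1}\le\tau_j/10$. Thus
$$\|y_j^{\rm new}-\bar y\|\le\tfrac12\|y_j-\bar y\|+\tau_j/5.$$
Since $y_j$ changes only at these selections, $\limsup\|y_j-\bar y\|\le2\tau_j/5$. Along the same selections,
$$\limsup\|y_j-v\|\le\tfrac32\limsup\|y_j-\bar y\|+\frac{\tau_j}{10}\le\frac{7\tau_j}{10}.$$
This contradicts the rule that $j$ is selected only when $\|y_j-v\|>\tau_j$.

(iii) At the end of stage $n$, use (3.7) with $j=n+1$. It gives $\|v-x_{\varepsilon_n}\|\le\ell\tau_n/(\varepsilon_nb)$, and so
$$\|g(u_n)-x_{\varepsilon_n}\|\le(1+\ell/b)\,\varepsilon_n\to0.$$
If (2.1) is solvable, Theorem 3.4 gives $u_n\to g^{-1}(x^*)$, and (3.6) is the stated characterization. Otherwise $\|x_{\varepsilon_n}\|\to\infty$. Then $\|g(u_n)\|\to\infty$, and hence $\|u_n\|\to\infty$. □

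When $\alpha\le\beta k$, the inner loop can be avoided. We relax and regularize the iteration of [2] in the manner of Bruck [23] and Chidume and Zegeye [11].

**Algorithm 3.2.** Given $u_1\in B$ and parameters $t_n,\lambda_n>0$ and $\varepsilon_n\in[0,1]$, put
$$u_{n+1}=u_n-t_n\Big(g(u_n)-R_{\lambda_n}\big[H(g(u_n))-\lambda_n(1-\varepsilon_n)A(u_n)\big]\Big).$$

The choice $t_n=1$, $\varepsilon_n=0$, $\lambda_n=\lambda$ is the algorithm of [2]. In the next theorem, part (i) includes the critical case. Part (ii) is a routine consequence of Proposition 2.1, recorded to show that the linear convergence in [2] is not lost.

**Theorem 3.6.** *Let $B$ be any real Banach space and assume* (C1).

(i) *Suppose that $\alpha\le\beta k$, and take $t_n=n^{-1/2}$, $\varepsilon_n=n^{-1/3}$ and $\lambda_n=n^{1/2}$. If (2.1) is solvable, in particular if $M$ has bounded domain, then Algorithm 3.2 converges strongly to a solution. Otherwise $\|u_n\|\to\infty$.*

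(ii) *Suppose that $\alpha<\beta k$. Then (2.1) has exactly one solution. Let $\lambda>s\delta/(\beta k-\alpha)$ and $\mu=k-(s\delta+\lambda\alpha)/(\lambda\beta)$. With $t_n=\mu/(8\delta^2)$, $\varepsilon_n=0$ and $\lambda_n=\lambda$, Algorithm 3.2 converges linearly to that solution.*

**Proof.** Write the iteration as $u_{n+1}=u_n-t_nF_n(u_n)$. The mapping $g-F_n$ has Lipschitz constant at most

$$\frac{s\delta}{\lambda_n\beta}+(1-\varepsilon_n)\frac\alpha\beta. \tag{3.8}$$

Moreover, $F_n(u)=0$ if and only if $0\in(1-\varepsilon_n)A(u)+M(g(u))$.

(i) By Remark 2.1(1), we may use the pair of Remark 3.1(2). Put $z_n=g^{-1}(x_{\varepsilon_n})$, so that $F_n(z_n)=0$.

For large $n$, (3.8) is at most $k-k\varepsilon_n/2$. Then $F_n$ is $(k\varepsilon_n/2)$-strongly accretive and $2\delta$-Lipschitz. Put $a_n=kn^{-5/6}/4$. Since $1/n=o(a_n)$, (2.2) gives, for large $n$,
$$\|u_{n+1}-z_n\|\le\frac{1+4\delta^2/n}{1+2a_n}\|u_n-z_n\|\le(1-a_n)\|u_n-z_n\|.$$

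Apply (3.2) with $\varepsilon=\varepsilon_{n+1}$, $y=x_{\varepsilon_n}$ and $r=-\varepsilon_nKx_{\varepsilon_n}$. For a constant $C_1$ independent of $n$,
$$\|z_{n+1}-z_n\|\le\frac{\varepsilon_n-\varepsilon_{n+1}}{k\beta\varepsilon_{n+1}}\|A(z_n)\|\le\frac{C_1}n(1+\|z_n\|).$$
In particular, $1+\|z_{n+1}\|\ge(1-C_1/n)(1+\|z_n\|)$. The numbers $d_n=\|u_n-z_n\|/(1+\|z_n\|)$ therefore satisfy, for large $n$,
$$d_{n+1}\le\frac{(1-a_n)d_n+C_1/n}{1-C_1/n}\le\Big(1-\frac{a_n}2\Big)d_n+\frac{2C_1}n.$$
For each $\gamma>0$ we eventually have $d_{n+1}-\gamma\le(1-a_n/2)(d_n-\gamma)$. Since $\sum a_n=\infty$, it follows that $d_n\to0$.

If (2.1) is solvable, then $z_n$ converges strongly to a solution by Theorem 3.4, and so does $u_n$. Otherwise $\|z_n\|\to\infty$, and
$$\|u_n\|\ge\|z_n\|-d_n(1+\|z_n\|)\to\infty.$$

(ii) Here $F_n=F$ does not depend on $n$, and its zeros are the solutions of (2.1). By (3.8), $F$ is $\mu$-strongly accretive and $2\delta$-Lipschitz. Proposition 2.1 gives a unique zero, and the factor in (2.2) is less than $1$. □

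**Remark 3.2.** (1) The bound $\alpha\le\beta k$ cannot be enlarged, even in Hilbert space. Let $\alpha>\beta k$, and choose $0<\sigma\le1$ with $\beta k\sqrt{1+\sigma^2}\le\alpha$. In $B=\ell^2$, let $\pi$ be the metric projection onto the closed unit ball $U$, and let $\partial\iota_U$ be the normal cone operator of $U$. Kakutani's mapping (see [24])
$$\Psi(v)=\big(\sigma(1-\|\pi v\|),(\pi v)_1,(\pi v)_2,\dots\big)$$
is $\sqrt{1+\sigma^2}$-Lipschitz and takes values in $U$. A fixed point would have all coordinates equal, so it would be $0$; but $\Psi(0)\ne0$. Take
$$g=kI,\qquad H=sI\ \ (s>0),\qquad M=\beta I+\partial\iota_U,\qquad A(u)=-\beta\Psi(ku).$$
Then (C1) holds and $M$ has bounded domain. Yet (2.1) reads $ku=\Psi(ku)$ and has no solution. The iterates in Theorem 3.6(i) remain bounded, because $R_{\lambda_n}$ takes values in $U$. Thus the conclusions of Theorems 3.5(i) and 3.6(i) both fail.

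(2) The iteration of [2] has to be modified once (1.1) is dropped. For $B=\mathbb R$, $g=3I$, $H=I$, $A=0$ and $M=\partial\iota_{\{0\}}$, we have $\alpha<\beta k$, but that iteration is $u_{n+1}=-2u_n$.

(3) Theorems 3.5 and 3.6(i) are qualitative. We claim no rate of convergence for them and no bound on the length of a stage of Algorithm 3.1.

## References

[1] Y.P. Fang, N.J. Huang, $H$-monotone operator and resolvent operator technique for variational inclusions, Appl. Math. Comput. 145 (2003) 795–803.

[2] F.Q. Xia, N.J. Huang, Variational inclusions with a general $H$-monotone operator in Banach spaces, Comput. Math. Appl. 54 (2007) 24–30.

[3] X. Wei, H.Y. Lan, X.J. Zhang, Perturbed iterative approximation of solutions for nonlinear general $A$-monotone operator equations in Banach spaces, J. Inequal. Appl. (2009), Article ID 290713.

[4] X.P. Luo, N.J. Huang, A new class of variational inclusions with $B$-monotone operators in Banach spaces, J. Comput. Appl. Math. 233 (2010) 1888–1896.

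[5] Q.H. Ansari, J. Balooee, A. Petruşel, Iterative algorithms for variational inclusions in Banach spaces, Fixed Point Theory 24 (2023).

[6] Y. Shehu, Convergence results of forward-backward algorithms for sum of monotone operators in Banach spaces, Results Math. 74 (2019), Article 138.

[7] C. Huang, J. Peng, Y. Tang, On $\alpha$-monotone operators and their resolvent in Banach spaces, arXiv:2510.12538, 2025.

[8] B.K. Le, Z. Mazgouri, M. Théra, Monotonicity of pairs of operators and generalized inertial proximal method, arXiv:2601.12738, 2026.

[9] B.K. Le, B.S. Mordukhovich, M. Théra, Convergence and stability analysis of a generalized proximal point algorithm and its inexact version, arXiv:2608.01584, 2026.

[10] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287–292.

[11] C.E. Chidume, H. Zegeye, Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps, Proc. Amer. Math. Soc. 132 (2004) 831–840.

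[12] OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint, github.com/openai/math, 2026.

[13] D.E. Alspach, A fixed point free nonexpansive map, Proc. Amer. Math. Soc. 82 (1981) 423–424.

[14] K. Deimling, Zeros of accretive operators, Manuscripta Math. 13 (1974) 365–374.

[15] L. Liu, Approximation of fixed points of a strictly pseudocontractive mapping, Proc. Amer. Math. Soc. 125 (1997) 1363–1366.

[16] P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966) 271–310.

[17] R.C. James, Weakly compact sets, Trans. Amer. Math. Soc. 113 (1964) 129–140.

[18] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, Amer. J. Math. 74 (1952) 168–186.

[19] F.E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, Proc. Natl. Acad. Sci. USA 56 (1966) 1080–1086.

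[20] M. Marques Alves, B.F. Svaiter, Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces, J. Convex Anal. 15 (2008) 693–706.

[21] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, American Mathematical Society, Providence, 2000.

[22] Yu.L. Gaponenko, The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator, USSR Comput. Math. Math. Phys. 26 (1986).

[23] R.E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl. 48 (1974) 114–126.

[24] K. Goebel, W.A. Kirk, Topics in Metric Fixed Point Theory, Cambridge University Press, Cambridge, 1990.
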